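# How Much Information Is in a Query Language?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be a query language, that is, any collection of relations and functions on the natural numbers. A first-order query over $L$ defines a Borel set of functions with values in a finite alphabet. We give $L$ a rank in $\{1,2,\ldots,\omega\}$ by measuring the infinitely branching trees that it defines with unary parameters. An unordered level counts 1, and a level of order type $\omega$ counts 2.

This rank determines the Borel complexity of the language. (1) All queries, over all finite alphabets, are Boolean combinations of $\mathbf\Sigma^0_n$ sets iff the rank is at most $n$. Otherwise some query is $\mathbf\Sigma^0_{n+1}$-hard (Theorem 8.2). (2) If the rank is $n$, then the sets classifiable with queries over $L$ and arbitrary oracles lie in $\mathbf\Delta^0_{n+2}$, and no lower level suffices (Theorem 9.1). (3) A language containing $<$ has rank 2 or $\omega$. It has rank 2 iff it is definable from $<$ and relations of finite degree (Theorem 10.1). Nothing is assumed about the arities, the decidability or the model theory of $L$.

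## 1 Introduction

Let $\mathcal{FS}$ be the set of 0-1 valued functions with finitely many ones. In the empty language one can ask whether $f$ has at least one 1, at least two, and so on. This classifies $\mathcal{FS}$ in the limit. With the symbol $<$ a single question is enough:

$$(\exists x)(\forall y)[x<y\Rightarrow f(y)=0]\,?$$

Now let $E$ be an equivalence relation with infinitely many infinite classes. It gives another question of the same topological strength:

$$(\exists x)(\forall y)[E(x,y)\Rightarrow f(y)=0]\,?$$

In either language further quantifiers never lead beyond Boolean combinations of $\mathbf\Sigma^0_2$ sets. Yet with both symbols together, queries reach every finite Borel level. Adding $x\mapsto 2x$ to $<$ causes no increase at all. What property of a language accounts for this?

Gasarch, Pleszkoch, Stephan and Velauthapillai [9] used the Borel hierarchy to separate a classifier's access to information from its computing power. They worked in the query model of [10]. They showed that exactly the $\mathbf\Delta^0_{\omega+1}$ sets are classifiable if the language may be chosen to suit the set. For a fixed language they proved separations between mindchange bounds. We determine the Borel level of every fixed language.

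It is easy to see that tall definable trees give hard queries. Our main result is the converse: from any query of high Borel complexity one can extract a definable tree of exactly the corresponding weight.

For $L=[<]$ the upper bound comes from McNaughton's theorem [13], as observed by Büchi and Landweber [4]. Cadilhac and Paperman [5] proved locality results for relations of finite degree on finite words. Andrews et al. [1] studied the Borel complexity of the class of models of a theory, where the whole structure varies.

Our methods draw on two other sources. The first is the theory of unary expansions of Baldwin and Shelah [2], Shelah [15], and Braunfeld and Laskowski [3]. Theorem 5.4 is a version of Shelah's dichotomy for finitely satisfiable types. It needs its own proof, because finite rank does not imply monadic NIP: the disjoint union of all finite graphs has rank 1. The second source is the method of alternately simplifying and localizing a structure, used for monadically stable classes in [8, 14]. Section 7 develops a form of it that allows infinite orders.

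## 2 Definitions and Notations

$\mathsf N$ is the set of natural numbers. $\Sigma$ is a finite set with $\{0,1\}\subseteq\Sigma\subseteq\mathsf N$. The *depth* of a formula is its quantifier rank.

**Definition 2.1** A *query* over $L$ is a first-order sentence using $L$, equality, numerals and a symbol for $f:\mathsf N\to\Sigma$. We identify it with the set of functions satisfying it.

A *classifier* computes a sequence of queries, each from the preceding answers. After each answer it guesses YES, NO or DK (don't know). It *classifies* $\mathcal A$ if its guesses converge to YES for every $f\in\mathcal A$ and to NO for every other $f$. As in [9], $\mathrm{QDE}[L;all]$ consists of the sets classifiable over $L$ with some oracle. For $\mathrm{QDE}_0[L;all]$ the first guess other than DK must be final.

**Convention 2.2** We replace functions by their graphs, and $f$ by the unary *input predicates* $f(x)=a$ for $a\in\Sigma$. Thus $L$ is a relational structure. All structures are countable and include equality. *Definable* means first-order definable after adding finitely many arbitrary unary relations, called *parameters*.

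**Definition 2.3** For $n\ge1$, $\mathrm{BC}_n$ is the class of finite Boolean combinations of $\mathbf\Sigma^0_n$ sets. The clopen sets form $\mathrm{BC}_0=\mathbf\Sigma^0_0=\mathbf\Pi^0_0$. The class $\mathrm{BC}_{-1}$ contains only the empty set and the whole space. Hardness refers to continuous reductions from Cantor space.

**Definition 2.4** Let $w=w_1\cdots w_m$ be a word over $\{1,2\}$. Its *weight* is $w_1+\cdots+w_m$. The structure $T_w$ has universe $\mathsf N^m$ and the following relations.

(i) For each $j\le m$: $s$ and $t$ agree in their first $j$ places.

(ii) For each $j$ with $w_j=2$: $s$ and $t$ agree in their first $j-1$ places, and $s_j<t_j$.

A structure $M$ *represents* $w$ if there is an injection of $\mathsf N^m$ into $M$ under which these relations become definable. The elements of its image are the *leaves*. The *rank* $\mathrm{rk}(M)$ is the supremum of the weights of the words represented by $M$.

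Besides Ramsey's theorem we use two classical results.

**Fact 2.5** (McNaughton [13]) Every first-order property of $\omega$-words is recognized by a deterministic finite automaton whose acceptance depends only on the set of states visited infinitely often.

**Fact 2.6** (Gaifman [7]) For all $q,k$ there are $q',r'$ with the following property. Every sentence of depth $q$ with relations of arity at most $k$ is equivalent to a Boolean combination of sentences saying that there are a given number of points, pairwise more than $2r$ apart, each satisfying $\theta$ within its $r$-ball. Here $r\le r'$, the formula $\theta$ has depth at most $q'$, and distance is taken in the Gaifman graph. The bounds do not depend on the number of relations; see also [11].

## 3 Queries over Trees

We begin with the lower bound.

**Theorem 3.1** *If $L$ represents a word of weight $n\ge1$, then for some finite $\Sigma$ there is a $\mathbf\Sigma^0_n$-hard query over $L$.*

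**Proof:** We construct a hard sentence over $T_w$ with one input predicate. This suffices, since that predicate and the parameters of the representation can be coded together into $f$.

For the empty word ask whether the only leaf is marked. Suppose that $\varphi$ is $\mathbf\Sigma^0_n$-hard over $T_w$. Both $T_{1w}$ and $T_{2w}$ consist of infinitely many copies of $T_w$. Given $\mathbf\Pi^0_n$ sets $C_i$, we can continuously arrange that $\varphi$ fails in the $i$-th copy iff $x\in C_i$. Hence "$\varphi$ fails in some copy" is $\mathbf\Sigma^0_{n+1}$-hard over $T_{1w}$.

Over $T_{2w}$ we can say that $\varphi$ fails in infinitely many copies. This is $\mathbf\Pi^0_{n+2}$-hard by a standard normal form (compare [12]). Indeed, write a $\mathbf\Pi^0_{n+2}$ set as a decreasing intersection of $\mathbf\Sigma^0_{n+1}$ sets, and partition each of these into countably many $\mathbf\Pi^0_n$ sets. A point lies in the intersection iff it lies in infinitely many of the pieces. Now negate the sentence. ∎

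**Lemma 3.2** *Suppose $M$ has distinct elements $c_{ij}$ for $i<j$, on which the relations "same row $i$" and "same column $j$" are definable. Then $\mathrm{rk}(M)=\omega$.*

**Proof:** Give every node of the tree $\mathsf N^{\le m}$ its own row. Give every node other than the root its own sufficiently large column. In that column mark the element in the node's row blue, and the element in its parent's row red. Represent the node by its blue element. Its parent, unless this is the root, is reached by moving to the red element of the column and then to the blue element of that row. So $M$ represents $1^m$ for every $m$. ∎

## 4 Arrays and Limits

This section shows that definable relations can be closed under pointwise limits without changing the rank.

**Definition 4.1** A *sort* of dimension $m\ge1$ is a map $s\mapsto x_s$ from increasing $m$-tuples of numbers to $M$. The entries of $s$ are the *indices* of the value $x_s$. On a longer tuple the sort reads the first $m$ entries.

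An *array* is a finite list of sorts. It is *canonical* for a relation if the truth of that relation on its values depends only on their sorts and on the order pattern of their indices, including equalities. To *thin* an array is to restrict its indices to an infinite set and renumber them.

By Ramsey's theorem an array can be thinned to be canonical for any finite set of relations. We always include equality in this set. If two values with disjoint indices are then equal, both sorts are constant, since the indices can be moved one at a time.

**Lemma 4.2** *Let an array be canonical for a definable relation $\theta$, and let $d$ be a sort of dimension one. Suppose $\theta(d_u,\bar y)\ne\theta(d_v,\bar y)$ for some values $\bar y$ whose indices avoid $u$ and $v$. Then for every large $K$ the natural order on $d_K,d_{2K},d_{3K},\ldots$ is definable.*

**Proof:** Let $K-1$ exceed the number of indices of $\bar y$. Let each entry of $\bar y$ range over those values of its sort whose indices are not multiples of $K$. These ranges are unary parameters.

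Along $d_K,d_{2K},\ldots$ the truth value of $\theta(\cdot,\bar y)$ alternates boundedly often. Let $\pi_0,\ldots,\pi_m$ be a longest alternating pattern that occurs. The hypothesis gives $m\ge1$. For points $a,b$ beyond the first $m$ points, ask for a $\bar y$ that gives

- the values $\pi_0,\ldots,\pi_{m-1}$ on the first $m$ points,
- the value $\pi_{m-1}$ at $a$, and
- the value $\pi_m$ at $b$.

If $a$ precedes $b$, then such a $\bar y$ exists by canonicity. If $a=b$, it clearly does not. If $b$ precedes $a$, it would give a longer alternating pattern. The first $m$ points can be named individually. ∎

Let an array be canonical for a definable relation $\theta$, and let $d$ have dimension one. We say that $\theta$ *detects* the $\alpha$-th index of a sort $c$ if, for some $s$ and some values $\bar y$, the truth values

$$\theta(d_u,c_s,\bar y),\qquad u=s_\alpha-1,\ s_\alpha,\ s_\alpha+1,$$

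are not all equal. Here the other indices of $c_s$ and all indices of $\bar y$ must avoid these three numbers.

**Lemma 4.3** *If $\theta$ detects the $\alpha$-th index of $c$, then there is a $K$ with the following property. Let $H$ be a set of positive multiples of $K$. Consider the tuples $s$ of positive multiples of $K$ that have $s_\alpha$ as their only entry in $H$. On these the map $c_s\mapsto d_{s_\alpha}$ is well defined and definable.*

**Proof:** The sort $d$ is not constant, so it is injective. We give a definable test for $u=s_\alpha$, where $u\in H$.

Suppose first that $\theta(d_u,c_s,\bar y)$ is always the same for all $u$ outside the indices of $c_s$ and $\bar y$. Take $K$ large, and let $\bar y$ range over values with positive indices outside $H$. Test whether $\theta(d_u,c_s,\bar y)\ne\theta(d_0,c_s,\bar y)$ for some $\bar y$.

Otherwise Lemma 4.2 applies with some large $K_0$. Put $K=4K_0$, and let $\bar y$ range over values whose indices are more than $K_0$ away from $H$. Test whether, for some $\bar y$, the values of $\theta$ at $d_{u-K_0},d_u,d_{u+K_0}$ are not all equal.

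If $u\ne s_\alpha$, the test fails: by the assumption in the first case, and by canonicity in the second. If $u=s_\alpha$, there is room to reproduce the order pattern that witnesses detection, so the test succeeds. ∎

**Definition 4.4** If $\psi(\cdot,\bar b_u)$ converges pointwise as $u\to\infty$, the resulting relation is a *limit* of $\psi$. Let $M^*$ be the smallest expansion of $M$ closed under definability and under limits along sequences of single elements.

**Theorem 4.5** *If $M^*$ represents $w$, then $M$ represents $w$ on a subset of the same leaves.*

**Proof:** It suffices to remove one limit $\lambda=\lim_u\psi(\cdot,b_u)$, where $\psi$ is definable in $M$. We may assume that $w$ is nonempty. The leaves given by increasing tuples from any infinite set form a copy of $T_w$, so we may regard the leaves as a sort.

Write the defining formulas in prenex form with $q$ quantifiers. Choose Skolem functions that supply witnesses and counterexamples for all these quantifiers. Let $A_0$ be the set of leaves, and obtain $A_{j+1}$ by adding the values of these functions on $A_j$. Restricting the $j$-th quantifier to $A_j$ does not change truth values on leaves.

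Each Skolem term, with an order pattern for the indices of its arguments, gives a sort. Finitely many such sorts cover $A_q$. Thin them, together with $b$, to be canonical for $\psi$.

If Lemma 4.2 applies to $\psi$ and $b$, then $\lambda$ is definable by "for all sufficiently late $b_{jK}$". Otherwise rebuild the sets $A_j$ from the leaves with even indices. On the new $A_q$ the relation $\lambda$ equals $\psi(\cdot,b_1)$, which we substitute for it. ∎

## 5 Independence

Let $\mathcal U$ be an ultrafilter on a set $I$. "Almost all" refers to $\mathcal U$ or to a power $\mathcal U^m$, with the first coordinate quantified outermost. In this section $x,y,c$ are functions from $I$ to $M$.

**Note 5.1** Given sets $E_j\in\mathcal U^{m_j}$ for $j\in\mathsf N$, there is a sequence $s(0),s(1),\ldots$ in $I$ such that

$$(s(u_1),\ldots,s(u_{m_j}))\in E_j\quad\text{whenever } j\le u_1<\cdots<u_{m_j}.$$

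To obtain it, choose each term so that the finitely many partial tuples considered so far still have almost all continuations in their sets. After dropping an initial segment, any finitely many prescribed conditions hold from the start. We call the sequence *generic* for the conditions at hand.

**Definition 5.2** Let $\psi^{\bar y}(\bar a)$ mean that $\psi(\bar a,\bar y_t)$ holds for almost all $t$. Write $\bar x\perp\bar y$ if every relation $\psi$ of $M^*$ satisfies

$$\psi(\bar x_s,\bar y_s)\iff\psi^{\bar y}(\bar x_s)\qquad\text{for almost all }s.$$

Write $x\to y$ if $x\perp y$ fails. A tuple is *indecomposable* if it cannot be partitioned into nonempty parts with $\bar x\perp\bar y$.

The relation $\perp$ passes to subtuples, and it holds whenever one side is constant. It need not be symmetric. If $\bar y'\perp\bar y''$, then $\psi^{\bar y'\bar y''}=(\psi^{\bar y''})^{\bar y'}$.

**Lemma 5.3** (a) *If $\psi$ belongs to $M^*$, then so does $\psi^{\bar y}$.*

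(b) *If $\bar y$ is indecomposable and $s(u)$ is generic, then the set of tuples $\bar y_{s(u)}$ is a relation of $M^*$. Each of these tuples is determined by its first entry.*

**Proof:** We use induction on the length of $\bar y$. Since $M$ is countable, $\psi^{\bar y}$ is the limit of $\psi$ along a generic sequence. This settles length one.

For (b), let $J$ be a nonempty proper set of positions. Let $\bar y''$ be the corresponding part of $\bar y$, and $\bar y'$ the rest. Choose $\psi$ witnessing the failure of $\bar y'\perp\bar y''$. Let $\chi_J(\bar a,\bar b)$ say that $\psi(\bar a,\bar b)\ne\psi^{\bar y''}(\bar a)$. By induction $\chi_J$ belongs to $M^*$. It is almost always true at $(\bar y'_s,\bar y''_s)$. For each fixed $\bar a$ it is almost always false at $(\bar a,\bar y''_t)$.

Now read the $l$-th entry of $\bar y$ at $s(u_l)$. If all $u_l$ are equal, then every $\chi_J$ holds. Otherwise $\chi_J$ fails for the set $J$ of positions with largest $u_l$. So the conjunction of the $\chi_J$, with a unary restriction on each entry, defines the required set. If two of the tuples had the same first entry at different $u$, one tuple would fall under both cases.

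For (a), a decomposable tuple gives two shorter limits. By (b), an indecomposable tuple gives a limit along its first entries. ∎

**Theorem 5.4** *Suppose $\mathrm{rk}(M)<\omega$.*

(a) *If $\bar x\perp\bar y$, then $\bar xc\perp\bar y$ or $\bar x\perp\bar yc$.*

(b) *The relation $\to$ is transitive.*

(c) *$\bar x\perp\bar y$ iff $x\perp y$ for all entries $x$ of $\bar x$ and $y$ of $\bar y$.*

**Proof:** **(a):** Suppose both conclusions fail. As in the preceding proof, there are relations $\theta_1,\theta_2$ of $M^*$, almost always true at $(\bar x_s,\bar y_s,c_s)$, such that:

1. For all fixed $\bar a,g$, the relation $\theta_1(\bar a,\bar y_t,g)$ is almost always false.
2. For all fixed $\bar a$, the relation $\theta_2(\bar a,\bar y_t,c_t)$ is almost always false.

Put

$$\eta(\bar a',\bar a,\bar b)\iff(\exists g)\,[\theta_1(\bar a,\bar b,g)\wedge\theta_2(\bar a,\bar b,g)\wedge\neg\theta_2(\bar a',\bar b,g)].$$

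For every $\bar a'$, the relation $\eta(\bar a',\bar x_s,\bar y_s)$ holds for almost all $s$.

Split $\bar x$ and $\bar y$ repeatedly into indecomposable blocks, and say that $\bar x$ has $p$ blocks. By Lemma 5.3(a), reading the successive blocks at successive coordinates of a power of $\mathcal U$ preserves almost sure truth values.

Take a generic sequence. Write $\bar x[\bar u]$ for the tuple whose blocks are read at $s(u_1),\ldots,s(u_p)$, and similarly $\bar y[\bar v]$. For every increasing tuple $(\bar u',\bar u,\bar v)$ choose a witness $g_{\bar u'\bar u\bar v}$ to $\eta(\bar x[\bar u'],\bar x[\bar u],\bar y[\bar v])$. By Lemma 5.3(b), each block can be treated as a single sort of dimension one. Thin these sorts and $g$ to be canonical for $\theta_1$ and $\theta_2$.

Fix a value $g_{\bar u'\bar u\bar v}$ with widely spaced indices. Move the blocks of $\bar x$ from $\bar u$ to $\bar u'$, one at a time, starting with the first. Two blocks never meet, and $\theta_2$ changes from true to false. So $\theta_2$ detects an index $\alpha\le2p$ of $g$.

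Alternatively, move the blocks of $\bar y$ far to the right, starting with the last. By (1) and genericity, $\theta_1$ changes from true to false. So $\theta_1$ detects an index $\beta>2p$.

Apply Lemma 4.3 to $\alpha$ and $\beta$, with disjoint, alternating and sufficiently sparse sets $H_1,H_2$. For $i<j$ choose a value $g_s$ in the domain of both maps, with $s_\alpha$ the $i$-th member of $H_1$ and $s_\beta$ the $j$-th member of $H_2$. Lemma 3.2 gives $\mathrm{rk}(M^*)=\omega$. This contradicts Theorem 4.5.

**(b):** This and (c) follow as in [3, Lemma 3.3]. If $x\perp y$, then (a) gives $c\perp y$ or $x\perp c$.

**(c):** We add one entry at a time. Let $\bar x\perp\bar y$.

Suppose $\bar x\perp c$. By (a), either $\bar x\perp c\bar y$ or $\bar xc\perp\bar y$. In the second case, almost always,

$$\psi(\bar x_s,c_s,\bar y_s)=\psi^{\bar y}(\bar x_s,c_s)=(\psi^{\bar y})^c(\bar x_s)=\psi^{c\bar y}(\bar x_s).$$

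So $\bar x\perp c\bar y$ in both cases.

Suppose instead $c\perp\bar y$. Either $\bar xc\perp\bar y$ or $\bar x\perp c\bar y$. In the second case, almost always,

$$\psi(\bar x_s,c_s,\bar y_s)=(\psi^{\bar y})^c(\bar x_s)=\psi^{\bar y}(\bar x_s,c_s).$$

So $\bar xc\perp\bar y$ in both cases. ∎

## 6 Stacking Arrays

We next show how to combine infinitely many trees into a taller one.

**Convention 6.1** Until the end of Theorem 8.1, $M$ has finite rank and finitely many relations, all of arity at most $k$, where $k\ge2$. Fix a nonprincipal ultrafilter on $\mathsf N$. Its powers give a meaning to "almost all" for sorts. By Note 5.1, finitely many almost sure statements can be made true everywhere by thinning.

**Definition 6.2** A *pattern* is an array canonical for the relations of $M$. Its *size* is the number of its sorts plus their largest dimension. We also regard a pattern $A$ as the substructure induced on its values. The relations $\perp$ and $\to$ between its sorts are computed in $A^*$.

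A pattern *carries* $w$ *at* a sort $c$ if it represents $w$ with all leaves among the values of $c$. A set $B\subseteq M$ is *$(j,m)$-rich* if some pattern of size at most $m$ carries a word of weight at least $j$ at a sort with values in $B$.

Every word represented by a pattern is represented by $M$. Hence Theorem 5.4 applies inside every pattern.

Two patterns are *alike* if they have the same sort names and dimensions, and corresponding values satisfy the same atomic formulas. For each size there are only finitely many patterns up to likeness. Thinning preserves likeness. Adding sorts preserves the words carried.

Let $\Omega$ consist of all limits of relations of $M$ along sequences of tuples, placed in any of the arguments. Empty tuples and constant sequences are allowed. For a given relation and given argument places these limits form a closed subset of a compact metric space. Therefore $\Omega$ is closed under fixing arguments and under $\psi\mapsto\psi^{\bar y}$.

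To *attach* $\psi\in\Omega$ to an array is to add its defining sequence as at most $k$ sorts of dimension one. In any resulting pattern $A$, the restriction of $\psi$ belongs to $A^*$ by Lemma 5.3(a).

**Definition 6.3** Let $A_0,A_1,\ldots$ be alike patterns. For each sort name $x$ and $i<s_1$, let $x_{(i,s)}$ be the value $x_s$ of $A_i$. These are the *old* sorts. A *stack* is a pattern obtained from them by adding finitely many sorts and thinning. Its $i$-th *branch* consists of the values of old sorts with first index $i$.

Every branch is alike to $A_0$, even if its later indices are restricted to an infinite set.

Let $z$ be an added sort of dimension one. In the *direct reading* we evaluate the old sorts at $(i,s)$ and $z$ at $i$. In the *shifted reading* we use tuples $(i,u,s)$, evaluating the old sorts at $(i,s)$ and $z$ at $u$.

**Theorem 6.4** *Fix a stack $A$, a sort $z$ and one of these readings. Let $\Lambda$ be the set of old sorts $y$ with $z\to y$.*

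(a) *If $x\in\Lambda$, and $x\to y$ holds in $A_0$, then $y\in\Lambda$.*

(b) *Suppose $A_0$ carries $w$ at $c$, and $c\in\Lambda$. Then $A$ carries $1w$ at $c$ if the reading is direct, and $2w$ if it is shifted.*

**Proof:** By Theorem 5.4, $\bar x\perp\bar y$ whenever $\bar x$ consists of sorts in $\Lambda$ and $\bar y$ of other old sorts. This remains true when the sorts share the first index $i$ but read their later indices from different parts of a longer tuple. Indeed, such a rereading does not affect whether $z\to y$.

There are finitely many order patterns for the indices in an atomic formula. So we can restrict the indices so that, within every branch, each atom $R(\bar x,\bar y)$ equals the corresponding relation $R^{\bar y}(\bar x)$. These relations form a finite subset $\Gamma$ of $A^*$.

Let $\Lambda_i$ be the set of values of sorts from $\Lambda$ in branch $i$. Let $Y_i$ be the set of values of the other old sorts there. These sets are disjoint. Otherwise, by canonicity, a sort in $\Lambda$ would equal a sort outside $\Lambda$ under some rereading.

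We use the argument of Feferman and Vaught [6]. Consider a definable relation on the branch. Fix some arguments in $Y_i$ and let the others range over $\Lambda_i$. Only finitely many such sections arise. They are definable in $(\Lambda_i,\Gamma)$ by formulas from a finite list that depends only on the original formula. This follows by induction: a quantifier over $Y_i$ gives a finite union of sections, and a quantifier over $\Lambda_i$ gives a projection.

**(a):** Having finitely many sections is also preserved by limits. We may assume that the sequence stays in one of the two parts. If it stays in $Y_i$, each new section is one of the old sections. If it stays in $\Lambda_i$, each new section is determined by an old one.

Thus, for any relation in the closure of the branch, the section given by an old sort $y\notin\Lambda$ is almost always the same. Hence $x\perp y$ holds in the branch for every $x\in\Lambda$, and so it holds in $A_0$.

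**(b):** For each $y\in\Lambda$ there is a relation $\theta_y$ of $A^*$ such that $\theta_y(z,y)$ is almost always true, while $\theta_y(a,y)$ is almost always false for each fixed $a$. Restrict the indices so that $\theta_y$ is canonical and $\theta_y(z_u,y_{(i,s)})$ is

- false for $u<i$,
- true for $u=i$, if the reading is direct,
- true for $i<u<s_1$, if the reading is shifted.

Then $\theta_y$ detects the first index of $y$. Apply Lemma 4.3 with a common $K$ and an infinite set $H$ that omits infinitely many multiples of $K$. Give each $i\in H$ its own infinite set of later indices among these omitted multiples, with different $i$ receiving disjoint sets. No sort in $\Lambda$ is constant, so the sets $\Lambda_i$ are now pairwise disjoint.

The map sending $\Lambda_i$ to $z_i$ is therefore definable in $A^*$. In the shifted reading, Lemma 4.2 also lets us define the order of the $z_i$.

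Every branch represents $w$ by the same formulas, with leaves in $\Lambda_i$. For infinitely many $i$ these translate into the same formulas over $(\Lambda_i,\Gamma)$. Keep these $i$, take the unions of their parameters, and restrict all quantifiers to the fibres of the map. This represents $1w$ or $2w$ in $A^*$. Now apply Theorem 4.5. ∎

## 7 Local Queries

This section reduces a query to queries on smaller sets. It is essential that the bounds do not depend on the number of relations used.

**Definition 7.1** Let $\Theta$ be a set of relations and $B\subseteq M$. A *$\Theta$-query on $B$* is a sentence built from $\Theta$, equality, the input predicates and arbitrary unary relations, with quantifiers ranging over $B$.

A map $h:B\to\mathsf N\cup\{\infty\}$ is a *layering* for $\Theta$ if the following holds. For each $\Theta$-atom with variables split into $\bar x,\bar y$, there is a Boolean combination of $\Theta$-atoms in $\bar x$ and $\Theta$-atoms in $\bar y$ that is equivalent to it whenever $\max h(\bar x)$ is finite and $\min h(\bar y)\ge\max h(\bar x)+2$.

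**Lemma 7.2** *Let $\Theta$ be finite, with arities at most $k$. Let $h$ be a layering, let $\varphi$ be a $\Theta$-query of depth $q$ on $B$, and put $r=3^qk$.*

(a) *Suppose $h$ is finite everywhere. Then $\varphi$ is a first-order property of an $\omega$-word whose $t$-th letter lists the answers to a fixed number of $\Theta$-queries of depth at most $q$ on the window*
$$W_t=\{a\in B:|h(a)-t|\le r\}.$$

(b) *For every $D$, $\varphi$ is a Boolean combination of $\Theta$-queries of depth at most $q$ on $\{h<D\}$ and on $\{h\ge D-2r\}$.*

**Proof:** **(a):** Call a formula *$e$-local at $x$* if it says that all its free variables lie in the window of radius $e$ around $h(x)$ and satisfy a given formula there. That formula may use unary relations for the levels $h(x)+j$.

We show that every formula is a Boolean combination of local formulas and first-order formulas about the positions $h(x_1),h(x_2),\ldots$ in such a word. For an atom, distinguish cases according to the relative levels of its variables, and cut at every gap of size at least two. The remaining atoms are $k$-local.

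Consider $\exists y$ applied to a conjunction of a word formula and possibly negated $e$-local formulas. Distinguish cases according to the differences of levels up to $3e$.

Suppose $h(y)$ is more than $e$ away from every $h(x_i)$. Then local formulas involving $y$ and another variable are false. The existence of a $y$ at level $t$ satisfying the remaining local conditions on $y$ becomes a new component of the $t$-th letter.

Otherwise $h(y)=h(x_i)+j$ with $|j|\le e$. Substitute this into the word formula. Each local formula involving $y$ is either false by the case distinction or has its window within $3e$ levels of $x_i$. So the quantifier can be absorbed into a $3e$-local formula.

Each quantifier thus triples the radius and adds one to the depth.

**(b):** Apply (a) to $\min(h,D)$. Only finitely many windows are nonempty, and each lies in one of the two sets. ∎

Now fix a finite $\Psi\subseteq\Omega$ containing equality and both truth values. Fix a finite set $S$ on which distinct members of $\Psi$ of the same arity differ. Let $\Theta$ consist of $\Psi$ and the relations obtained from it by fixing arguments in $S$.

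**Definition 7.3** Let $X\supseteq S$. A finite set $F$ is *plain over $X$* if each relation obtained from a member of $\Psi$ by filling some places with elements of $F$ agrees on $X$ with a member of $\Psi$.

If $F$ is plain over $S$, that member is unique. The map assigning it to each relation and filling is the *colour* $\kappa(F)$. For disjoint $F,G$, the product $\kappa(F)\kappa(G)$ first applies $\kappa(G)$ to the places filled from $G$, and then applies $\kappa(F)$ to the result.

A set $F$ is *loose over $X$* if it has a nonempty subset $G$ that is plain over $X\cup(F\setminus G)$. Let $X^+$ be the union of $X$ and all sets of size at most $k$ that are not loose over $X$. Write $X^{(j)}$ for the $j$-th iterate of this monotone operation. A set is *$j$-bounded* if it is contained in $X^{(j)}$ for some finite $X\supseteq S$.

The product of colours is associative. Up to renaming of elements, there are finitely many colours of sets of size at most $k$. We need three simple properties.

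**(P1)** Let $F,G$ be disjoint and plain over $S$. Then $G$ is plain over $S\cup F$ iff $F\cup G$ is plain over $S$ and has colour $\kappa(F)\kappa(G)$. Both conditions say that each section given by $G$ agrees on $S\cup F$ with the relation that $\kappa(G)$ assigns to it.

**(P2)** A finite set $F$ disjoint from $X^+$ is plain over $X$. It suffices to treat $1\le|F|\le k$. Such an $F$ is loose. Eliminate the subset $G$ witnessing this, and apply induction to $F\setminus G$.

**(P3)** If the entries of $\bar y$ are plain over $S\cup\bar x$, and $\bar s$ is from $S$, then

$$\psi(\bar s,\bar x,\bar y)\iff\bigvee_{\lambda\in\Psi}\big([\psi(\cdot,\bar y)\text{ agrees with }\lambda\text{ on }S]\wedge\lambda(\bar s,\bar x)\big).$$

This is a Boolean combination of the kind required of a layering for $\Theta$.

**Theorem 7.4** *For every $q$ there are $q'$ and $\rho$, independent of $\Psi$ and $S$, with the following property. Let $n\ge1$, and suppose some $\Psi$-query of depth at most $q$ on $B$ is not in $\mathrm{BC}_n$. Then one of the following holds.*

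(A) *Some $\Omega$-query of depth at most $q'$ on a $\rho$-bounded subset of $B$ is not in $\mathrm{BC}_{n-1}$.*

(B) *There are sets $B_0,B_1,\ldots\subseteq B$, each having an $\Omega$-query of depth at most $q$ that is not in $\mathrm{BC}_{n-2}$. Moreover, if all $B_i$ are $(j,m)$-rich, then $B$ is $(j+2,m')$-rich, where $m'$ depends only on $m,q,k$.*

**Proof:** Put $r=3^qk$, $\ell=2r$ and $\rho_0=2\ell+5$. Take $q'\ge q$ and $r'$ from Fact 2.6, and let $\rho=\max(\rho_0+\ell,kr')$. Assume that (A) fails.

*Step 1: Removing a bounded set.* Choose a finite $X\supseteq S$ such that every colour of a set of size at most $k$ occurring outside $X^{(\rho_0)}$ occurs outside every $\rho_0$-bounded set. This is possible because there are finitely many colours.

The map $a\mapsto\min\{j:a\in X^{(j)}\}$ is a layering by (P2) and (P3). Apply Lemma 7.2(b) with $D=\rho_0+\ell+1$. Since (A) fails, some $\Theta$-query of depth at most $q$ on

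$$B'=B\setminus X^{(\rho_0)}$$

is not in $\mathrm{BC}_n$. Every finite subset of $B'$ has a colour.

*Step 2: Removing the unordered part.* A *cell* is a nonempty $F\subseteq B'$ of size at most $k$ such that no nonempty proper subset $G$ is plain over $S\cup(F\setminus G)$. By (P1), the colour of any subset of $B'$ of size at most $k$ is a product of colours of cells that partition it. Also,

$$\text{a cell that meets a set }Y\supseteq S\text{ is contained in }Y^+.\tag{1}$$

Indeed, its part outside $Y$ cannot be loose over $Y$.

A cell is a *hub* if its colour fails to commute with a disjoint copy of the colour of some cell. Join two elements of $B'$ if they lie in a common cell. Let $h$ be the distance from the union of the hubs.

This is a layering. Suppose $\min h(\bar y)\ge\max h(\bar x)+2$. Each cell among the entries lies entirely in $\bar x$ or in $\bar y$, and those in $\bar y$ are not hubs. Move the colours of the latter to the right end of the product. This gives $\kappa(\bar x\bar y)=\kappa(\bar x)\kappa(\bar y)$, so (P1) and (P3) apply.

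By Lemma 7.2(b), our query is a Boolean combination of queries on $Z=\{h\le\ell\}$ and on $B''=\{h\ge1\}$. We show that those on $B''$ are in $\mathrm{BC}_n$.

Call a tuple *connected* if the cells contained in its set of entries connect that set. This is a quantifier-free condition in $\Theta$. On $B''$, take connectedness for tuples of length at most $k$, together with the restrictions of the relations in $\Theta$ to connected tuples. These relations and $\Theta$ define each other without quantifiers. Indeed, $B''$ contains no hubs, so the preceding argument splits every atom along the components of its tuple.

By (1), balls of radius $r'$ in the Gaifman graph of the new relations are $kr'$-bounded. By Fact 2.6 and the failure of (A), each of our queries on $B''$ is a Boolean combination of countable unions of $\mathrm{BC}_{n-1}$ sets. So it is in $\mathrm{BC}_n$.

Consequently some $\Theta$-query of depth at most $q$ on $Z$ is not in $\mathrm{BC}_n$.

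*Step 3: Layering the ordered part.* Each $a\in Z$ has a *chain* of cells $F_0,\ldots,F_p$ with $p\le\ell$. Here $a\in F_0$, consecutive cells intersect, and $F_p$ is a hub.

Claim: For each finite $Y\supseteq S$ there is a finite $Y'\supseteq Y$ with $Y^{(\ell+3)}\cap Z\subseteq Y'^{(\ell+2)}$.

For each colour of a cell, use Step 1 to choose a set of that colour outside $Y^{(\rho_0)}$. Add these sets to $Y$ to obtain $Y'$. Let $a\in Y^{(\ell+3)}\cap Z$. By (1), the hub $F$ of its chain lies in $Y^{(2\ell+4)}$. One of the chosen sets $G$ has a colour that does not commute with $\kappa(F)$. By (P2) and (P1),

$$\kappa(F\cup G)=\kappa(F)\kappa(G)\ne\kappa(G)\kappa(F).\tag{2}$$

So $F$ is not plain over $S\cup G$. By (P2) it meets $Y'^+$. Going back along the chain gives $a\in Y'^{(\ell+2)}$. This proves the claim.

Choose finite sets $S\subseteq Y_0\subseteq Y_1\subseteq\cdots$ exhausting $M$, with $Y_t^{(\ell+3)}\cap Z\subseteq Y_{t+1}^{(\ell+2)}$. By (P2) and (P3),

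$$h'(a)=\min\{t:a\in Y_t^{(\ell+2)}\}$$

is a layering of $Z$. Its windows are $(\ell+2)$-bounded. So the letters in Lemma 7.2(a) are given by $\mathrm{BC}_{n-1}$ conditions.

Suppose all but finitely many letters were given by $\mathrm{BC}_{n-2}$ conditions. Use the automaton of Fact 2.5, and distinguish cases according to its state after the last exceptional letter. Starting from each such state, all later states are given by $\mathrm{BC}_{n-2}$ conditions. The recurrence of a state is then a $\mathbf\Pi^0_n$ condition. Our query would be in $\mathrm{BC}_n$.

Hence there are $t_0<t_1<\cdots$ such that each window $B_i=W_{t_i}$ has a query outside $\mathrm{BC}_{n-2}$.

*Step 4: Adding an ordered level.* Suppose that each $B_i$ is $(j,m)$-rich, witnessed by a pattern $A_i$ and a sort $c$. Add sorts listing a chain for each $c_s$. Thin $A_i$ to a pattern in which the colours and overlaps of these cells do not depend on $s$, and use one sort for each element of the chain. Passing to a subsequence, assume that these data do not depend on $i$ and that the $A_i$ are alike.

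For every finite $Y\supseteq S$, the chains of $A_i$ avoid $Y^+$ when $i$ is large. Otherwise (1) would put $c_s$ in $Y^{(\ell+2)}$, although $h'(c_s)\ge t_i-r$. So in a stack of the $A_i$, for any part $\bar y$ of a cell and any $\psi\in\Psi$, the relation $\psi^{\bar y}$ is the one assigned by $\kappa(\bar y)$.

Partition a cell of the chain into nonempty parts $\bar x,\bar y$. Since $\bar y$ is not plain over $S\cup\bar x$, some $\chi\in\Theta$ satisfies $\chi(\bar x,\bar y)\ne\chi^{\bar y}(\bar x)$. The choice of $\chi$ depends only on the colour of the cell. Attach one such relation for each cell and each ordered partition. Then every cell of the chain is indecomposable in the stack.

Fix a colour of a cell that does not commute with that of the hub. Add sorts $\bar b$ of dimension one, where $\bar b_u$ has this colour and lies outside $Y_{t_u+r}^{(\rho_0)}$. For $i<u$, equation (2) holds for the hub in branch $i$ and $\bar b_u$. Thus this hub is not plain over $S\cup\bar b_u$. Attach a relation witnessing this too, and form the stack.

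In the shifted reading, $\bar b\perp\bar y$ fails for the hub $\bar y$. By Theorem 5.4(c), $z\to y$ for some entries $z$ of $\bar b$ and $y$ of $\bar y$. Let $\Lambda$ be as in Theorem 6.4. If $\Lambda$ contained a nonempty proper part of a cell, Theorem 5.4 would make that cell decomposable. So $\Lambda$ contains the whole chain, including $c$.

Theorem 6.4(b) now adds 2 to the weight. The size of the stack is bounded in terms of $m,q,k$. ∎

## 8 The Rank and the Borel Hierarchy

It remains to choose $\Psi$. We show that either some choice excludes alternative (A), or the obstruction to making that choice supplies an unordered level.

**Theorem 8.1** *For all $n\ge-1$ and $q$ there is an $m$ such that every set $B$ having an $\Omega$-query of depth at most $q$ outside $\mathrm{BC}_n$ is $(n+1,m)$-rich.*

**Proof:** We use induction on $n$. For $n=-1$ the set $B$ is nonempty, and a constant sort carries the empty word. For $n=0$ it is infinite, and an injective sort carries the word 1.

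Let $n\ge1$. Take $q',\rho$ from Theorem 7.4, and let $m_0$ be the inductive bound for $n-1$ and $q'$. Let $m_1$ be sufficiently large in terms of $m_0,\rho,k$; the requirement appears in Case 2.

Call a tuple $\bar y$ of sorts in a pattern of size at most $m_1$ *relevant* if there is a sort $c$ such that

- the values of $c$ lie in $B$,
- the pattern carries a word of weight at least $n$ at $c$, and
- $y\to c$ for every entry $y$ of $\bar y$.

For $\psi\in\Omega$ we regard $\psi^{\bar y}$ as a relation on all of $M$. The tuple $\bar y$ may fill any of the places of $\psi$.

*Case 1: For some $\psi\in\Omega$, relevant tuples give infinitely many relations $\psi^{\bar y}$.*

Choose distinct such relations $\lambda_i$, coming from patterns $A_i$. We may assume that the $A_i$ are alike and use the same $c$, $\bar y$ and argument places. By compactness we may assume that the $\lambda_i$ converge to a relation $\lambda$ different from all of them. Passing to a further subsequence, choose tuples $\bar d_i$ with

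$$\lambda_i(\bar d_i)\ne\lambda(\bar d_i),\qquad\lambda_i(\bar d_u)=\lambda(\bar d_u)\quad\text{for }u<i.$$

Thin $A_i$ so that $\psi(\bar d_u,\bar y_s)=\lambda_i(\bar d_u)$ for all $s$ and all $u\le i$. Form a stack with the added sorts $\bar d$ and with $\psi$ attached. In this stack,

$$\psi(\bar d_i,\bar y_{(i,s)})=\lambda_i(\bar d_i)\ne\lambda(\bar d_i)=\psi^{\bar y}(\bar d_i).$$

So $\bar d\perp\bar y$ fails in the direct reading. By Theorem 5.4(c), $z\to y$ for some entries $z$ of $\bar d$ and $y$ of $\bar y$. Since $y\to c$ holds in $A_0$, Theorem 6.4(a) gives $z\to c$. By Theorem 6.4(b), the stack carries a word of weight at least $n+1$ at $c$. Its size is bounded in terms of $m_1$ and $k$.

*Case 2: For every $\psi\in\Omega$, relevant tuples give finitely many relations $\psi^{\bar y}$.*

Start with the relations from $\Omega$ in the query, equality and the truth values. Let $\Psi$ be their closure under $\psi\mapsto\psi^{\bar y}$ for relevant $\bar y$. This set is finite, since each nontrivial step lowers the arity.

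Apply Theorem 7.4. In alternative (B), the induction hypothesis for $n-2$ finishes the proof. We show that (A) is impossible.

Assume (A). By induction, a pattern of size at most $m_0$ carries a word of weight at least $n$ at a sort $c$ with values in $B\cap X^{(\rho)}$, where $X$ is finite. We enlarge this pattern and assign *levels* to some sorts. A sort of level $j$ will have almost all its values in $X^{(j)}$. Begin by giving $c$ level $\rho$.

Let $x$ have level $j+1$. If almost all its values lie in $X^{(j)}$, lower its level to $j$. Otherwise proceed as follows.

1. For almost all $s$ choose a set $F_s\ni x_s$ of size at most $k$ that is not loose over $X^{(j)}$. List its elements as a set $F$ of sorts including $x$.
2. For each nonempty $\bar y\subseteq F$, the set $\bar y_s$ is not plain over $X^{(j)}\cup(F_s\setminus\bar y_s)$. Fix $\psi\in\Psi$ and a filling that witness this for almost all $s$. Attach $\psi$.
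3. If $\psi^{\bar y}\in\Psi$, choose tuples $\bar a_s$ from $X^{(j)}\cup(F_s\setminus\bar y_s)$ such that
$$\psi(\bar a_s,\bar y_s)\ne\psi^{\bar y}(\bar a_s).\tag{3}$$
Each entry of $\bar a$ either equals a sort in $F\setminus\bar y$ almost always, or lies in $X^{(j)}$ almost always. Add entries of the second kind as sorts of level $j$, and process them in turn.

The resulting size is bounded in terms of $m_0,\rho,k$. We take $m_1$ to be this bound, which does not depend on $\Psi$.

Thin along a generic sequence, and then to a pattern. We can arrange that the almost sure statements above hold everywhere, that sorts of level 0 are constant, and that each $\psi(\cdot,\bar y_s)$ used converges to $\psi^{\bar y}$ as $s_1\to\infty$. The last condition ensures that thinning leaves these relations $\psi^{\bar y}$ unchanged.

We prove by induction on the level that no sort with a level satisfies $x\to c$. This is clear for constants. Suppose $x$ has level $j+1$ and $x\to c$. Put

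$$\bar y=\{y\in F:y\to c\}.$$

This tuple is nonempty and relevant. Hence $\psi^{\bar y}\in\Psi$, and a tuple $\bar a$ satisfying (3) was chosen. No entry $a$ of $\bar a$ satisfies $a\to c$, by the induction hypothesis or by the definition of $\bar y$. Theorem 5.4(b) and (c) now give $\bar a\perp\bar y$. This contradicts (3).

But $c$ has a level and is not constant, so equality witnesses $c\to c$. This contradiction excludes (A). ∎

**Theorem 8.2** *For every query language $L$ and every $n\ge1$, the following are equivalent.*

(a) $\mathrm{rk}(L)\le n$.

(b) *For every finite $\Sigma$, every query over $L$ is a Boolean combination of $\mathbf\Sigma^0_n$ sets.*

(c) *For no finite $\Sigma$ is there a $\mathbf\Sigma^0_{n+1}$-hard query over $L$.*

**Proof:** Assume (a). Given a query, let $M$ be the reduct of $L$ to the finitely many relations it uses. Numerals can be replaced by unary relations. If the query were not in $\mathrm{BC}_n$, Theorem 8.1 would show that $M$ represents a word of weight at least $n+1$. So (b) holds.

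Condition (b) implies (c), because $\mathrm{BC}_n\subseteq\mathbf\Delta^0_{n+1}$ and the Borel hierarchy is proper. Condition (c) implies (a) by Theorem 3.1. ∎

**Corollary 8.3** *For nonempty $w$, the rank of $T_w$ is the weight of $w$. In particular every positive integer is the rank of some language.*

**Proof:** Suppose all queries over $T_w$ are in $\mathrm{BC}_n$. By composition [6], a query over $T_{1w}$ is a Boolean combination of statements that at least a given number of copies satisfy a query. So it is in $\mathrm{BC}_{n+1}$. A query over $T_{2w}$ is a first-order property of the sequence of answers in the copies. So it is in $\mathrm{BC}_{n+2}$ by Fact 2.5. Use induction from the empty word, and apply Theorem 8.2. ∎

For example, a well-ordering of type $\omega^m$ with $m\ge1$ has rank $2m$, since it and $T_{2\cdots2}$ are definable from each other.

## 9 Classification with a Fixed Language

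We can now locate the sets classifiable over a given language when computing power is unrestricted.

**Theorem 9.1** *Let $\mathrm{rk}(L)=n<\omega$.*

(a) *For every finite $\Sigma$,*
$$\mathrm{QDE}_0[L;all]\subseteq\mathbf\Delta^0_{n+1}\quad\text{and}\quad\mathrm{QDE}[L;all]\subseteq\mathbf\Delta^0_{n+2}.$$

(b) *If $n\ge2$, then for some finite $\Sigma$ every $\mathbf\Delta^0_{n+2}$ subset of Cantor space reduces continuously to a member of $\mathrm{QDE}[L;all]$.*

(c) *For some finite $\Sigma$, neither index in* (a) *can be lowered.*

**Proof:** **(a):** By Theorem 8.2, the set of functions on which the $t$-th guess has a given value is in $\mathrm{BC}_n$. Convergence to YES and convergence to NO are therefore both $\mathbf\Sigma^0_{n+2}$. Without mindchanges both are $\mathbf\Sigma^0_{n+1}$.

**(b):** Let $L$ represent a word $w$ of weight $n$. With one more parameter we obtain infinitely many disjoint copies of $T_w$, each defined by its own formula.

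If $w$ has length at least two, divide the top-level subtrees into infinitely many infinite groups. Mark exactly $e$ leaves in each subtree of group $e$. If $w=2$, mark points so that every gap length occurs infinitely often. Let group $e$ consist of the marked points that follow a gap of length $e$.

Given $\mathcal A\in\mathbf\Delta^0_{n+2}$, choose $\mathbf\Sigma^0_n$ sets $U_{ij}$ with

$$\mathcal A=\bigcup_{i\text{ even}}\bigcap_jU_{ij},\qquad\overline{\mathcal A}=\bigcup_{i\text{ odd}}\bigcap_jU_{ij}.$$

Apply the construction of Theorem 3.1 in separate groups. This gives a continuous $g$ and queries $\varphi_{ij}$ such that $g(x)$ satisfies $\varphi_{ij}$ iff $x\in U_{ij}$. Use further groups to code the bits of $x$, so that $g$ is injective.

As in [9, Theorem 5.2], the classifier asks all $\varphi_{ij}$. It guesses YES iff the least $i$ for which no $\varphi_{ij}$ has yet been refuted is even. It also reads the values of $f$. If its oracle reports that an initial segment of $f$ has no extension in the closed range of $g$, it says NO forever. This classifies $g(\mathcal A)$, to which $\mathcal A$ reduces.

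**(c):** Theorem 3.1 handles $\mathrm{QDE}_0$, and (b) handles $\mathrm{QDE}$ for $n\ge2$. For $n=1$ use $\mathcal{FS}$, which is classifiable in the empty language and is not $\mathbf\Delta^0_2$. ∎

**Note 9.2** If $\mathrm{rk}(L)=\omega$, then single queries already exceed every finite Borel level. In all our lower bounds the alphabet is taken large enough to hold the parameters. Equivalently, one may keep $\Sigma=\{0,1\}$ and add finitely many unary relations to $L$. We do not claim that $\{0,1\}$ always suffices without them.

## 10 Languages with Order

Once $<$ is available, every finite rank above 2 disappears. Following [5], a relation has *finite degree* if each number occurs in only finitely many of its tuples.

**Theorem 10.1** *Let $L$ contain $<$.*

(a) *The rank of $L$ is $2$ or $\omega$.*

(b) *It is $2$ iff every relation of $L$ is first-order definable from $<$ and relations of finite degree.*

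**Proof:** **(a):** The order represents the word 2. If a word of length at least two is represented, then some definable equivalence relation has infinitely many infinite classes. We use a coding familiar from undecidability proofs for monadic theories (compare [16]).

For $i<j$ choose $c_{ij}$ in the $i$-th class, increasing in the lexicographic order of $(j,i)$. After marking the elements $c_{0j}$, both rows and columns are definable. Lemma 3.2 gives rank $\omega$.

**(b):** Consider a query using $<$ and finitely many relations of finite degree. Cut $\mathsf N$ into finite intervals so that each tuple of these relations lies within two consecutive intervals. The interval number is a layering with finite windows. By Lemma 7.2(a) and Fact 2.5 the query is in $\mathrm{BC}_2$. Theorem 8.2 gives the "if" direction.

Conversely, let $\mathrm{rk}(L)=2$, let $R$ be a relation of $L$, and put $M=(\mathsf N,<,R)$. Call a limit *remote* if all entries of its defining tuples tend to infinity.

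Every $\psi\in\Omega$ has only finitely many remote limits. Otherwise thin their defining sequences to patterns and stack them as in Case 1 of Theorem 8.1. We obtain $z\to y$ for some old sort $y$. Each branch carries the word 1 at $y$, since $y$ has infinitely many values there. By Theorem 6.4(b) the stack carries 11. The proof of (a) then gives rank $\omega$, a contradiction.

So the closure $\Psi$ of $\{R,<,=\}$ under remote limits is finite. Choose $S$ and $\Theta$ as in Section 7. For each finite $X\supseteq S$, all finite sets lying sufficiently far out are plain over $X$. Indeed, a sequence of counterexamples would have a subsequence giving a remote limit outside $\Psi$.

We can therefore cut $\mathsf N$ into finite intervals $I_0\supseteq S,I_1,I_2,\ldots$ such that finite sets beyond $I_{t+1}$ are plain over $I_0\cup\cdots\cup I_t$. By (P3), the interval number $h$ is a layering for $\Theta$.

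Cutting at all gaps expresses $R$ as a Boolean combination of comparisons of levels and of relations from $\Theta$ restricted to tuples within $k$ consecutive intervals. These restricted relations have finite degree. So does each relation $h(y)=h(x)+j$, and the comparisons are definable from these and $<$. ∎

Thus $[\mathrm{Succ},<]$ has rank 2, and keeps it if arbitrary nondecreasing unbounded unary functions are added. The language $[+,<]$ has rank $\omega$: mark the powers of two, and call two positive numbers equivalent if they are equally far beyond the preceding mark. By Fact 2.6 and Theorem 8.2, the languages $[\emptyset]$ and $[\mathrm{Succ}]$ have rank 1.

## References

[1] U. Andrews, D. Gonzalez, S. Lempp, D. Rossegger and H. Zhu. The Borel complexity of the class of models of first-order theories. arXiv:2402.10029, 2024.

[2] J. Baldwin and S. Shelah. Second-order quantifiers and the complexity of theories. *Notre Dame Journal of Formal Logic*, 26:229–303, 1985.

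[3] S. Braunfeld and M. C. Laskowski. Characterizations of monadic NIP. arXiv:2104.12989, 2021.

[4] J. R. Büchi and L. Landweber. Definability in the monadic second-order theory of successor. *Journal of Symbolic Logic*, 34:166–170, 1969.

[5] M. Cadilhac and C. Paperman. A crevice on the Crane Beach: finite-degree predicates. *Proceedings of LICS*, 2017. arXiv:1701.02673.

[6] S. Feferman and R. Vaught. The first order properties of products of algebraic systems. *Fundamenta Mathematicae*, 47:57–103, 1959.

[7] H. Gaifman. On local and non-local properties. *Proceedings of the Herbrand Symposium*, pages 105–135. North-Holland, 1982.

[8] J. Gajarský, N. Mählmann, R. McCarty, P. Ohlmann, M. Pilipczuk, W. Przybyszewski, S. Siebertz, M. Sokołowski and S. Toruńczyk. Flipper games for monadically stable graph classes. *Proceedings of ICALP*, 2023.

[9] W. Gasarch, M. Pleszkoch, F. Stephan and M. Velauthapillai. Classification using information. *Annals of Mathematics and Artificial Intelligence*, 23:147–168, 1998.

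[10] W. Gasarch and C. Smith. Learning via queries. *Journal of the ACM*, 39(3):649–675, 1992.

[11] M. Grohe and N. Schweikardt. A rank-preserving Gaifman normal form. arXiv:2606.11993, 2026.

[12] G. Kreisel, J. Shoenfield and H. Wang. Number theoretic concepts and recursive well-orderings. *Archiv für mathematische Logik und Grundlagenforschung*, 5:42–64, 1960.

[13] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Information and Control*, 9:521–530, 1966.

[14] W. Przybyszewski and S. Toruńczyk. Flipping and forking. arXiv:2505.16745, 2025.

[15] S. Shelah. Monadic logic: Hanf numbers. In *Around Classification Theory of Models*, Lecture Notes in Mathematics 1182. Springer, 1986.

[16] W. Thomas. A note on undecidable extensions of monadic second order successor arithmetic. *Archiv für mathematische Logik und Grundlagenforschung*, 17:43–44, 1975.
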